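# Random sensors on Anosov manifolds: the probability of observability and the law of the geometrical quantity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe the wave equation on a closed manifold with Anosov geodesic flow from a union $\omega_r$ of balls of radius $r$, centred at the points of a Poisson process. The intensity is such that a geodesic meets $\kappa$ balls per unit length. We prove that the probability of observability converges as $r\to0$. The limit is $0$ if $\kappa$ is at most the topological entropy. Otherwise it is $\zeta(\kappa)^{-1/2}$, where $\zeta$ is the Ruelle zeta function. On Anosov surfaces and on hyperbolic manifolds, we find the limit law of the smallest proportion of time that a geodesic spends in $\omega_r$. If moreover the curvature is negative and the eigenvalue multiplicities grow at most polylogarithmically, as on a generic negatively curved surface, the same law governs the large-time observability constant. On hyperbolic manifolds we also obtain the asymptotics of the minimal observation time.

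## 1. Introduction

### Motivation

Let $M$ be a smooth closed connected Riemannian manifold of dimension $d\ge2$, and let $\omega\subset M$ be open. The observability constant $C_T(\omega)$ is the largest $C\geq 0$ such that
$$\int_0^T\!\!\int_\omega|\psi|^2\ \ge\ C\left(\|\psi(0)\|_{L^2}^2+\|(-\Delta)^{-1/2}\partial_t\psi(0)\|_{L^2}^2\right)$$
for all solutions of $\partial_{tt}\psi=\Delta\psi$ with data of mean zero. The minimal observation time is $T^*(\omega)=\inf\{T: C_T(\omega)>0\}\in[0,\infty]$. The associated geometrical quantities are
$$\ell^T(\omega)=\inf_\gamma\frac1T\int_0^T\chi_\omega(\gamma(t))\,dt,\qquad \ell^\infty(\omega)=\lim_{T\to\infty}\ell^T(\omega)=\sup_T\ell^T(\omega),$$
where $\gamma$ runs over the unit speed geodesics. Let $g_1(\omega)$ be the infimum of $\int_\omega|\phi|^2$ over the nonconstant $L^2$-normalized eigenfunctions of $\Delta$. These quantities are linked as follows.

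**Theorem A** ([1], [2], [3]). *Assume that $\ell^T(\omega)=\ell^T(\overline\omega)$ for all $T$. Then $C_T(\omega)>0$ if and only if $\ell^T(\omega)>0$, and*
$$C_\infty(\omega):=\lim_{T\to\infty}\frac{C_T(\omega)}T=\frac12\min\big(g_1(\omega),\ell^\infty(\omega)\big).$$

When $\omega$ consists of sensors placed at random, one wants to know the probability that it observes all waves, the time that this takes, and the value of the constant.

### Origin of the model

Humbert, Privat and Trélat [4] considered a checkerboard on $\mathbb T^2$ whose cells are kept independently with a fixed probability. They proved that $\ell^T$ converges to that probability as the mesh tends to zero. Gohier [5] proved the same on $\mathbb T^d$, and proposed Poisson sets as a model suited to other geometries.

In these works the sensors fill a fixed fraction of the volume, and observability holds with probability tending to one. We study the Poisson model on chaotic manifolds, at the much lower density where observability first appears.

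### Presentation of the model

Throughout the paper, the geodesic flow of $M$ is assumed to be Anosov. This holds whenever the curvature is negative. We denote its topological entropy by $h$. We call $M$ *hyperbolic* if its curvature is $-1$, in which case $h=d-1$.

Let $\mathcal P$ be the set of unoriented primitive closed geodesics, and let $|\gamma|$ denote length. The prime geodesic theorem (see [6]) states that
$$\#\{\gamma\in\mathcal P:|\gamma|\le T\}\sim\frac{e^{hT}}{2hT}.\tag{1}$$
Each $\gamma$ carries two periodic orbits, so the Ruelle zeta function is $\zeta(s)=\prod_{\gamma\in\mathcal P}(1-e^{-s|\gamma|})^{-2}$ for $s>h$.

**Construction of the sensors.** Fix $\kappa>0$. Let $\Xi_r$ be a Poisson process on $M$ with constant intensity $\nu_r$, and set
$$\omega_r=\bigcup_{y\in\Xi_r}B(y,r),\qquad \nu_r=\frac{\kappa}{|\mathbb B^{d-1}|\,r^{d-1}}.$$
Small balls are strictly convex, so a geodesic meets $\partial\omega_r$ at a discrete set of times. Hence Theorem A applies to $\omega_r$.

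**The limit variable.** Let $U$ be uniform in the unit ball $\mathbb B^{d-1}$, and let $Z=2\sqrt{1-|U|^2}$ be the length of a random chord. A given point belongs to $\omega_r$ with probability $(\bar x+o(1))r$, where $\bar x=\kappa\,\mathbb EZ$. Let $(S_\gamma)_{\gamma\in\mathcal P}$ be independent variables, where $S_\gamma$ is the sum of a Poisson number, of mean $\kappa|\gamma|$, of independent copies of $Z$. We set
$$\mathcal L=\inf_{\gamma\in\mathcal P}\frac{S_\gamma}{|\gamma|},\qquad\text{so that}\qquad \mathbb P(\mathcal L\ge x)=\prod_{\gamma\in\mathcal P}\mathbb P(S_\gamma\ge x|\gamma|).$$

### Main results

**Theorem 1.1.** *Let $M$ have Anosov geodesic flow. Then*
$$\lim_{r\to0}\mathbb P\big(T^*(\omega_r)<\infty\big)=\prod_{\gamma\in\mathcal P}\big(1-e^{-\kappa|\gamma|}\big)=\begin{cases}\zeta(\kappa)^{-1/2}&\text{if }\kappa>h,\\ 0&\text{if }\kappa\le h.\end{cases}$$
*If $\kappa>h$, there is a constant $C$ such that $\mathbb P\big(C\log\frac1r<T^*(\omega_r)<\infty\big)\to0$. If in addition $M$ is hyperbolic, then conditionally on $T^*(\omega_r)<\infty$,*
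$$\frac{T^*(\omega_r)}{\log(1/r)}\longrightarrow\frac{2(d-1)}{\kappa-(d-1)}\quad\text{in probability.}$$

**Theorem 1.2.** *Let $M$ be an Anosov surface or a hyperbolic manifold. Then $\ell^\infty(\omega_r)/r$ converges in law to $\mathcal L$ as $r\to0$.*

**Theorem 1.3.** *Let $M$ be a negatively curved surface or a hyperbolic manifold. Assume that for some $K\ge 0$, the multiplicity of the eigenvalue $\lambda^2$ of $-\Delta$ is $O(\log^K(2+\lambda))$. Then $2C_\infty(\omega_r)/r$ converges in law to $\mathcal L$ as $r\to0$.*

A generic metric has simple spectrum [7], so Theorem 1.3 applies to a generic negatively curved surface. In variable curvature and dimension $d\ge3$, we prove only part of Theorem 1.2 (Remark 5.5).

**Remark 1.4.** Since $\zeta$ has a simple pole at $h$ [6], the limit in Theorem 1.1 vanishes like $\sqrt{\kappa-h}$ as $\kappa\downarrow h$. On a flat torus the limit would be $0$ for every $\kappa$. Indeed, there are about $r^{1-d}$ disjoint tubes around parallel closed geodesics, and each is empty with a fixed positive probability.

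The first assertion of Theorem 1.1, and Theorem 1.2, reduce to the following inequalities for $x>0$, each under the assumptions of the corresponding theorem:

(i) $\limsup\mathbb P(T^*(\omega_r)<\infty)\le\mathbb P(\mathcal L>0)$ and $\limsup\mathbb P(\ell^\infty(\omega_r)\ge xr)\le\mathbb P(\mathcal L\ge x)$;

(ii) $\liminf\mathbb P(T^*(\omega_r)<\infty)\ge\mathbb P(\mathcal L>0)$ and $\liminf\mathbb P(\ell^\infty(\omega_r)\ge xr)\ge\mathbb P(\mathcal L> x)$.

## 2. Proof of (i)

We first describe $\mathcal L$. Set
$$\Psi(\theta)=\kappa\big(1-\mathbb Ee^{-\theta Z}\big),\qquad I(x)=\sup_{\theta\ge0}\big(\Psi(\theta)-\theta x\big).$$
On $[0,\bar x]$, the function $I$ is continuous and decreases strictly from $\kappa$ to $0$. Define $x_*$ by $I(x_*)=h$ if $\kappa>h$, and put $x_*=0$ otherwise.

**Lemma 2.1.** *Almost surely $\mathcal L\le x_*$. Moreover $\mathbb P(\mathcal L>0)=\prod_\gamma(1-e^{-\kappa|\gamma|})$, and this product vanishes exactly when $\kappa\le h$.*

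*Proof.* By Cramér's theorem, $\mathbb P(S_\gamma\le x|\gamma|)=e^{-(I(x)+o(1))|\gamma|}$ as $|\gamma|\to\infty$. By (1) and the Borel–Cantelli lemmas, infinitely many of these events occur if $x>x_*$, and finitely many if $0<x<x_*$. Thus $\mathcal L\le x_*$. When $\kappa>h$, it also follows that $\mathcal L>0$ if and only if every $S_\gamma$ is positive. Finally, (1) shows that $\sum e^{-\kappa|\gamma|}$ diverges exactly when $\kappa\le h$. ∎

*Proof of (i).* Fix a finite set $\mathcal P_0\subset\mathcal P$. Its elements cross themselves and one another at finitely many points, with nonzero angles. So the overlaps of their $r$-tubes contain no sensor, with probability $1-O(r)$.

Record, for each sensor in the tube of $\gamma$, its position along $\gamma$ and its distance to $\gamma$ divided by $r$. In Fermi coordinates one sees that:

($*$) *these marked point processes converge to independent Poisson processes of rate $\kappa$ on the geodesics $\gamma\in\mathcal P_0$, with marks distributed as $|U|$.*

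Hence the variables $r^{-1}\int_\gamma\chi_{\omega_r}$, $\gamma\in\mathcal P_0$, converge jointly to the $S_\gamma$. The probability that all of them are positive tends to $\prod_{\mathcal P_0}(1-e^{-\kappa|\gamma|})$. Since $\ell^\infty(\omega_r)\le|\gamma|^{-1}\int_\gamma\chi_{\omega_r}$, we obtain (i) by letting $\mathcal P_0$ increase to $\mathcal P$. ∎

## 3. Outline of the proof of (ii)

### 3.1. Sketch of the proof

As in [5], we sort geodesics into classes and apply a large deviation bound to one representative of each class. Here the geodesics have unbounded length, and they may meet the same sensors many times. We therefore follow a geodesic only until it first comes back very close to its own track.

If it comes back in the same direction, it has nearly described a closed geodesic, and we erase this loop. If it comes back in the opposite direction, there is no closed geodesic to compare it with. However, the end of the segment is then a mirror copy of an earlier part. This reduces the number of classes enough to let us cut the segment off.

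### 3.2. Comparison with earlier work

The closest result is due to McGoff [8]. He removed long words independently from a subshift of finite type, and proved that the probability that nothing survives tends to the inverse of the Artin–Mazur zeta function. The first assertion of Theorem 1.1 is a geometric counterpart of this. Our obstacles lie in $M$ rather than in phase space, so they block both directions of travel. This explains the exponent $1/2$, and it creates the reversed returns described above.

In hyperbolic space, the threshold for visibility to infinity among Poisson balls is due to Kahane and Lyons; see [9], [10]. There a geodesic never comes back to an obstacle, and the existence of a free line obeys a zero-one law.

Theorem 1.2 has a mean-field analogue in the minimum mean-weight cycle of a random complete graph [11]. The proof of Theorem 1.3 uses the eigenfunction bounds of Huang and Sogge [12], and a variant of the construction of sub-actions in ergodic optimization (see [13]).

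## 4. Preliminaries

We use the scales
$$R=\log(1/r),\qquad m=\sqrt R,\qquad \delta=rR^3,$$
so that $\log(\delta/r)\ll m\ll R$. The radius $r$ is always small enough. Constants $C$ may depend on all fixed parameters, but never on $r$.

Let $\pi:SM\to M$ be the unit tangent bundle and $\rho$ the Sasaki distance. We write $v_t=\varphi_t v$ for the geodesic flow, so that $(-v)_t=-v_{-t}$. Put $\sigma=\frac1{10}\min(1,\operatorname{inj}M)$, and note that $\rho(v,v_u)=|u|$ for $|u|\le\sigma$. The transverse distance at time $t$ is
$$\Delta_t(v,w)=\min_{|u|\le\sigma}\rho(v_t,w_{t+u}).$$

We recall standard properties of Anosov flows [14], [15]. There are $0<a\le\Lambda$ and $0<\epsilon_0\le\sigma/10$ such that the following hold, with $\epsilon_1=\epsilon_0/100$. If $M$ is hyperbolic, we take $a=\Lambda=1$.

**(H1)** $\rho(v_t,w_t)\le Ce^{\Lambda|t|}\rho(v,w)$.

**(H2)** If $\rho(v_t,w_t)\le\epsilon_0$ on $[0,L]$, there is $|u|\le\sigma$ such that $\rho(v_t,w_{t+u})\le C(e^{-at}\Delta_0+e^{-a(L-t)}\Delta_L)$ on $[0,L]$.

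**(H3)** *Closing and splicing.* Suppose that $\rho(v_s,v_t)\le\delta$ and $t-s\ge\sigma$. There is a periodic vector $w$, of period $t-s+O(\delta)$, such that
$$\rho(v_{s+q},w_q)\le C\delta e^{-a\min(q,\,t-s-q)}\qquad(0\le q\le t-s).$$
There are also a vector $z$ and $u=O(\delta)$ such that
$$\rho(z_{s-q},v_{s-q})+\rho(z_{s+q},v_{t+q+u})\le C\delta e^{-aq}\qquad(q\ge0).$$

**(H4)** *Shadowing.* If $\rho(\varphi_1w^k,w^{k+1})\le\delta'\le\epsilon_0$ for all $k$, there are $z$ and times $t_k$ with $|t_{k+1}-t_k-1|\le C\delta'$ and $\rho(z_{t_k},w^k)\le C\delta'$.

**(H5)** *Expansivity.* If $\alpha>0$ and $\rho(v_t,w_{\alpha t})\le\epsilon_0$ for all $t\in\mathbb R$, then $w=v_u$ with $|u|=\rho(v,w)$.

**(H6)** *Entropy.* For each interval $J$, one can partition $SM$ into at most $Ce^{h|J|}$ sets, called *$J$-cells*, of diameter at most $\epsilon_1$ for the distance $\max_{t\in J}\rho(v_t,w_t)$. There is also an $\epsilon_0$-separated set for this distance with at least $e^{h|J|}/C$ elements.

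We speak of the *conformal case* when $M$ is a surface or is hyperbolic. The flow then expands all unstable vectors at $v$ by the same factor $j_t(v)\geq e^{at}/C$. Let $\tau(v)$ be the first time at which $j_t(v)=1/r$. Thus $R/\Lambda-C\le\tau\le R/a+C$, and $\tau\equiv R$ if $M$ is hyperbolic.

By bounded distortion, the length of an unstable arc through $v$ is multiplied by $j_t(v)$, up to a constant factor, as long as the arc stays short. The map $v\mapsto-v$ exchanges stable and unstable leaves. With the cocycle property of $j_t$, this gives the following.

**(H7)** In the conformal case:

- (a) $\tau(v)\le t+\tau(v_t)+C$ for $t\ge0$.
- (b) If $\rho(v,w)\le rR^4$, then $|\tau(v)-\tau(w)|\le C\log R$, and $\rho(v_t,w_t)\le\epsilon_1$ for $0\le t\le\tau(v)-C\log R$.
- (c) If $b$ is fixed and $\rho(v_t,w_t)\le\epsilon_0$ on $[-\tau(-v)+b,\ \tau(v)-b]$, then $\Delta_0(v,w)\le C_br$.

A *block* is an orbit segment of length at most $\sigma$. The *tube* of a segment is the closed $r$-neighbourhood of its projection to $M$. The tube $N$ of a block of length $l$ satisfies $\nu_r|N|=\kappa l+O(r)$.

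**Lemma 4.1.** *If two blocks satisfy $\rho(v_s,\pm w_t)\ge\delta$ for both signs and all their times $s,t$, then their tubes satisfy $\nu_r|N\cap N'|\le CR^{-3}$.*

*Proof.* Suppose that $\pi v_{s_1}$ and $\pi v_{s_2}$ are within $2r$ of $\pi w_{t_1}$ and $\pi w_{t_2}$ respectively. The map $(y,y')\mapsto\exp_y^{-1}y'$ is smooth near the diagonal, so $(s_2-s_1)v_{s_1}$ and $(t_2-t_1)w_{t_1}$ are $Cr$-close in $TM$. Normalizing these vectors gives $\delta\le Cr/|s_2-s_1|$. Hence $N\cap N'$ lies in the tube of a block of length $Cr/\delta=CR^{-3}$. ∎

A *return* of an orbit is a pair $(s,t)$ with $t-s\ge m$ and $\rho(v_s,\pm v_t)\le\delta$. It is *direct* or *reversed* according to the sign. A segment $v_{[0,L]}$ is *simple* if there is no return with $0<s<t<L$.

**Lemma 4.2.** *Let $c=1/(8\Lambda)$.*

1. *If $\rho(v_s,-v_t)\le\delta$, then $|t-s|>cR$.*
2. *If $v$ and $w$ have periods at most $cR$ and $\rho(v,w)\le r^{1/2}$, then $w=v_u$ with $|u|\le r^{1/2}$.*
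3. *Let $v_{[0,L]}$ be simple. Let $\mathcal B$ be the set of $s\in[0,L]$ such that $\rho(v_s,v_t)\le\delta$ for some $t$ with $\sigma\le|t-s|\le m$. Then $\mathcal B$ is covered by at most $1+L/(cR)$ intervals of length $5m$.*

*Proof.* 1. Let $w=v_{(s+t)/2}$. By (H1), $\rho(w,-w)\le Ce^{\Lambda|t-s|/2}\delta$, and the left side is bounded below.

2\. Let $p$ and $p'$ be the periods of $v$ and $w$. By (H1), $\rho(w_p,w)\le Cr^{3/8}$. Both $w_p$ and $w$ have period $p'$, so their orbits stay $Cr^{1/4}$-close for all time. By (H5), $w_p=w_u$ with $u=o(1)$, so $p-u$ is a period of $w$. With $\alpha=(p-u)/p$, the function $\rho(v_t,w_{\alpha t})$ is $p$-periodic and uniformly $o(1)$. We apply (H5) again.

3\. It suffices to exclude $s,s'\in\mathcal B$ with $5m<s'-s\le cR$. By (H3), $v_s$ and $v_{s'}$ are within $C\delta$ of vectors $w$ and $w'$ with periods at most $m+1$. By (H1), $\rho(v_{s+q},w_q)\le r^{3/4}$ for $0\le q\le s'-s$. By part 2, $w'$ is a small time shift of $w_{s'-s}$.

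The transverse distance from $v$ to the orbit of $w$ is therefore $O(\delta)$ at both times $s$ and $s'$. By (H2), $v$ stays within $\delta/2$ of a time shift of this periodic orbit on $[s+m,s'-m]$. This interval has length greater than $3m$, and some multiple of the period of $w$ lies in $[m,2m+1]$. We obtain a return, contrary to simplicity. ∎

## 5. Proof of (ii)

By Lemma 2.1, we may assume that $\kappa>h$ and $0<x<x_*$. Fix $H\in(h,I(x))$ and $\eta>0$, and put
$$A=\frac{3h/a+1}{H-h}.$$
Choose $x_1>x$ such that $I(x_1)>H$ and $\mathbb P(\mathcal L>x_1)\ge\mathbb P(\mathcal L>x)-\eta/3$. Then choose $\theta>0$ such that
$$\Psi(\theta)>\Theta:=H+\theta x_1.$$

### 5.1. Geodesics from the same class

We replace $\chi_{\omega_r}/r$ by a bounded function on $SM$. Let $\epsilon\in(0,\sigma)$ be a small constant, fixed in Lemma 5.2. Let $\beta:[0,\infty)\to[0,1]$ be smooth, equal to $1$ on $[0,1-\epsilon]$, and supported in $[0,1)$. Define
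$$F(v)=\max_{y\in\Xi_r}\ \frac1{\epsilon r}\int_0^\epsilon\beta\Big(\frac{\operatorname{dist}(\pi v_t,y)}r\Big)\,dt,$$
with $F=0$ if $\Xi_r$ is empty. A block spends time at most $2r$ in a given ball. Hence, for every configuration,
$$0\le F\le\frac2\epsilon,\qquad\operatorname{Lip}F\le\frac Cr,\qquad\int_0^LF(v_t)\,dt\le\frac1r\int_0^{L+\epsilon}\chi_{\omega_r}(\pi v_t)\,dt.\tag{2}$$
The *deficit* of a segment is
$$D(v_{[s,t]})=\theta\int_s^t\big(x-F(v_q)\big)\,dq.$$

Call $v_{[0,L]}$ and $v'_{[0,L']}$ *twins* if $|L-L'|\le1$ and, for some $|u|\le1$,
$$\rho(v_t,v'_{t+u})\le C\delta e^{-a\min(t,L-t)}\quad\text{on }[0,L].$$
We have $\int_0^\infty\min(1,R^3e^{-at})\,dt=O(\log R)$. So (2) shows that for every configuration,
$$\text{the deficits of twins differ by }O(\log R).\tag{3}$$

### 5.2. Large deviations along one geodesic

**Lemma 5.1.** *Let $\epsilon$ be small enough, and then $r$ small enough. Every simple segment of length $L\le2AR$ satisfies*
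$$\mathbb E\,e^{D(v_{[0,L]})}\le e^{-HL+Cm}.\tag{4}$$
*Every $\gamma\in\mathcal P$ with $|\gamma|\le cR$ satisfies*
$$\mathbb P\Big(\int_\gamma F<x_1|\gamma|\Big)\le e^{3\Theta}e^{-H|\gamma|}.\tag{5}$$

Since $F(-v_\epsilon)=F(v)$, the integral $\int_\gamma F$ does not depend on the orientation of $\gamma$.

*Proof.* The tube of $v_{[0,\epsilon]}$ contains exactly one sensor with probability $\kappa\epsilon e^{-\kappa\epsilon}+o(1)$. On this event, $\epsilon F(v)$ has the limit law of $Z_\epsilon=\int_{\mathbb R}\beta(\sqrt{|U|^2+s^2})\,ds$. Also $Z_\epsilon\to Z$ as $\epsilon\to0$. For small $\epsilon$ it follows that
$$\limsup_{r\to0}\ \sup_v\ \mathbb Ee^{-\theta\epsilon F(v)}\le1-\kappa\epsilon e^{-\kappa\epsilon}\big(1-\mathbb Ee^{-\theta Z_\epsilon}\big)<e^{-\Theta\epsilon}.\tag{6}$$

Let $L\le 2AR$, and let $\mathcal B$ be a union of $n$ intervals of total length $b$. Assume that $\rho(v_s,\pm v_t)\ge\delta$ whenever $s,t\in(0,L)\setminus\mathcal B$ and $|s-t|\ge\sigma$. We claim that
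$$\mathbb E\exp\Big(-\theta\int_0^LF(v_t)\,dt\Big)\le e^{-\Theta(L-b-2n-2)}.\tag{7}$$

For $u\in[0,\epsilon)$, let $K_u$ be the set of integers $k$ such that $[u+k\epsilon,u+(k+1)\epsilon]\subset(0,L)\setminus\mathcal B$. Then $\epsilon\,\#K_u\ge L-b-2n-2$. Let $N_k$ be the tubes of these blocks.

For $k\ne k'$ we have $\nu_r|N_k\cap N_{k'}|\le CR^{-3}$. This is Lemma 4.1 if the blocks are at least $\sigma$ apart in time. Otherwise they lie on one minimizing segment, and the intersection has volume $O(r^d)$.

Delete all sensors that belong to two of the $N_k$. This decreases the variables $F(v_{u+k\epsilon})$ and makes them independent. There are $O(R)$ blocks, so each variable is changed with probability $O(R^{-2})$. By (6),
$$\mathbb E\exp\Big(-\theta\sum_{k\in K_u}\epsilon F(v_{u+k\epsilon})\Big)\le e^{-\Theta\epsilon\#K_u}.$$
The integral $\int_0^LF$ is at least the average over $u$ of the sum on the left. Jensen's inequality gives (7).

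For a simple segment, we apply (7) with the intervals of Lemma 4.2(3), using also Lemma 4.2(1). This gives (4). For $\gamma$, parts 1 and 2 of that lemma allow us to take $L=|\gamma|-\sigma$ and $\mathcal B=\emptyset$. Markov's inequality then gives (5). ∎

**Lemma 5.2.** *For a suitable $\epsilon$, the event*
$$G_r=\Big\{\int_\gamma F\ge x_1|\gamma|\ \text{ for all }\gamma\in\mathcal P\text{ with }|\gamma|\le cR\Big\}$$
*satisfies $\liminf\mathbb P(G_r)\ge\mathbb P(\mathcal L>x)-\eta$.*

*Proof.* By (1), there is $L_0$, independent of $\epsilon$, such that the right sides of (5) sum to at most $\eta/3$ over $|\gamma|>L_0$.

We apply ($*$) to the geodesics of length at most $L_0$. With limiting probability $1-O(\epsilon)$, the sensors along each of them are more than $2\epsilon$ apart. On this event $\int_\gamma F$ is the sum of the contributions of the sensors, which have the limit law of $Z_\epsilon$. Letting $r\to0$ and then $\epsilon\to0$, the probability that all these geodesics satisfy the required inequality has lower limit at least
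$$\mathbb P\big(S_\gamma>x_1|\gamma|\text{ for all }|\gamma|\le L_0\big)\ge\mathbb P(\mathcal L>x_1).$$
It remains to take $\epsilon$ small. ∎

### 5.3. Number of classes

We distinguish three kinds of segments $v_{[0,L]}$.

- A *loop* is a simple segment for which $(0,L)$ is a direct return.
- A *lasso* is a simple segment with a reversed return $(t',L)$, where $t'\ge0$.
- An *anchored segment* has a reversed return $(t',L)$ with $t'\ge0$, has a return $(0,s')$ with $s'\le L-m$, and is such that $v_{[0,L-m]}$ is simple.

By Lemma 4.2(1), lassos and anchored segments have length greater than $cR$. In the conformal case we put $\Phi(v)=h\,\tau(-v)$.

**Proposition 5.3.** *There are $\eta_0>0$ and events $\Omega_r$, with $\liminf\mathbb P(\Omega_r)\ge\mathbb P(\mathcal L>x)-\eta$, on which all segments of length $L\le2AR$ satisfy:*

- *(a) $D\le-(H-h)L+2hR/a+Cm$ if the segment is simple;*
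- *(b) $D\le-\eta_0m$ if it is a loop;*
- *(c) $D\le0$ if it is anchored;*
- *(d) $D\le\Phi(v_0)-\Phi(v_L)$ if it is a lasso, in the conformal case.*

*Proof.* In each case we record a few parameters, including $L$, rounded down to multiples of $\epsilon_1$. They take $R^{O(1)}$ values. Cells are taken for intervals computed from the rounded values and enlarged by $1$ at each end.

For each value of the parameters, we shall split the segments into at most $e^E$ deterministic classes, within which deficits differ by $O(\log R)$. Choose one representative in each class. It satisfies (4); for an anchored segment, we bound the deficit of the last $m$ units of time by $\theta xm$. By Markov's inequality, its deficit exceeds $E-HL+C'm$ with probability at most $e^{-E-m}$, for a suitable $C'$. Since $R^{O(1)}e^{-m}\to0$, with probability tending to one all the segments considered satisfy
$$D\le E-HL+O(m).\tag{8}$$
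We let $\Omega_r$ be the intersection of these events with $G_r$. It remains to define the classes.

*Simple segments.* The class is the $[-R/a,L+R/a]$-cell of $v$. By (H2), two segments in one class are twins. We have $E=h(L+2R/a)+O(1)$, and (a) follows.

*Loops.* By (H3), a loop is a twin of a closed orbit of period $L+o(1)$. If $L\le cR-1$, this orbit is a multiple of a primitive one that is controlled by $G_r$. Then $D\le-\theta(x_1-x)L+O(\log R)$, with $L\ge m$. If $L>cR-1$, we take the closed orbit as the class. By (1) we have $E=hL+O(\log R)$, and (8) applies. Both cases give (b).

For the last two families we need an observation. Suppose that $\rho(v_s,\pm v_t)\le\delta$ and $\rho(v'_{\tilde s},\pm v'_{\tilde t})\le\delta$ with the same sign. Suppose also that $|s-\tilde s|$, $|t-\tilde t|$ and $\rho(v_t,v'_t)$ are at most $\epsilon_1$. Then
$$\Delta_s(v,v')\le\Delta_t(v,v')+C\delta.\tag{9}$$
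Indeed, $\Delta_t$ is attained at a point $v'_{\tilde t+u}$ with $|u|\le3\epsilon_1$, and $\pm v'_{\tilde t+u}$ is within $C\delta$ of $v'_{\tilde s\pm u}$.

*Anchored segments.* We record $L$, $s'$, $t'$ and the sign of the return $(0,s')$. The class is the $[0,L]$-cell, so $E=hL+O(1)$. Let $v,v'$ be in one class. Since $m\le s'\le L-m$ and $t'\le L-m$, (9) and (H2) give
$$\Delta_0\le C\delta+Ce^{-am}(\Delta_0+\Delta_L),\qquad\Delta_L\le C\delta+C\Delta_0+Ce^{-am}\Delta_L.$$
Hence $\Delta_0+\Delta_L\le C\delta$, and the segments are twins by (H2). As $L>cR$, (8) gives (c).

*Lassos.* We record $L$, $t'$, $\tau_0=\tau(-v_0)$ and $\tau_1=\tau(v_{t'})$. By (H7b),
$$\rho(v_{t'+q},-v_{L-q})\le\epsilon_1\qquad\text{for }0\le q\le\tau_1-m.\tag{10}$$
The inequality fails at $q=(L-t')/2$, so $L-t'\ge2(\tau_1-m)$. The class is the $J$-cell of $v$, where
$$J=[-\tau_0,\ L-\tau_1+2m]\ \supset\ [-\tau_0,\ t'+\tau_1].$$

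Let $v,v'$ be in one class. By (H7a), $J$ contains the interval $[t-\tau(-v_t),\,t+\tau(v_t)]$, up to a bounded error, both for $t=0$ and for $t=t'$. By (H7c), $\Delta_0$ and $\Delta_{t'}$ are $O(r)$. By (9), $\Delta_L=O(\delta)$.

On $[0,L]\setminus J$, (10) shows that each of the two orbits mirrors its own part in $[t',t'+\tau_1]\subset J$. They are therefore $\epsilon_0$-close on all of $[0,L]$, and they are twins by (H2).

Finally, $\tau_1=\tau(-v_L)+O(\log R)$ by (H7b). Hence
$$E=h|J|+O(1)=hL+\Phi(v_0)-\Phi(v_L)+O(m).$$
As $L>cR$, (8) gives (d). ∎

### 5.4. Conclusion

We work on $\Omega_r$. By (a) and the choice of $A$, every simple segment of length $AR$ satisfies
$$D\le-\big(h/a+\tfrac12\big)R.\tag{11}$$

**The probability of observability.** Suppose that $F(v_t)=0$ for $|t|\le AR$. Every subsegment of positive length then has positive deficit. By (11), neither $v_{[0,AR]}$ nor $v_{[-AR,0]}$ is simple.

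Take a return $(t',t)$ in $[0,AR]$ with $t$ minimal. If it were direct, $v_{[t',t]}$ would be a loop, contrary to (b). So it is reversed.

The interval $[0,t-m]$ contains no return, whereas $[-AR,t-m]$ does. Take a return $(s,s')$ in the latter with $s$ maximal. Then $s<0$ and $v_{[s,t-m]}$ is simple. Thus $v_{[s,t]}$ is anchored, contrary to (c).

By (2), every geodesic segment of length $2AR+1$ therefore spends positive time in $\omega_r$. By compactness and Theorem A,
$$T^*(\omega_r)\le2AR+1\quad\text{on }\Omega_r.$$
Now fix $H\in(h,\kappa)$, which fixes $A$, and let $x$ and $\eta$ tend to $0$. This proves the first half of (ii). With (i) and Lemma 2.1, it gives the first two assertions of Theorem 1.1.

**The geometrical quantity.** The second half of (ii) follows from the next statement.

**Proposition 5.4.** *In the conformal case, on $\Omega_r$,*
$$\int_0^LF(v_t)\,dt\ge xL-CR\qquad\text{for all }v\in SM\text{ and all }L\ge0.\tag{12}$$

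*Proof.* Put $C_0=\theta x(A+1)$. We show by induction on $\lceil L\rceil$ that
$$D(v_{[0,L]})\le\Phi(v)+C_0R.$$
This suffices, since $0\le\Phi\le hR/a+C$. It is clear if $L\le AR+1$, because $F\ge0$. For larger $L$ there are three cases.

If $v_{[0,AR]}$ is simple, its deficit is at most $-\sup\Phi$ by (11). We add the induction hypothesis for $v_{[AR,L]}$.

Otherwise, let $(t',t)$ be a return in $[0,AR]$ with $t$ minimal. If it is reversed, then $v_{[0,t]}$ is a lasso. By (d) and the induction hypothesis,
$$D(v_{[0,L]})\le\big(\Phi(v)-\Phi(v_t)\big)+\big(\Phi(v_t)+C_0R\big).$$

If the return is direct, then $v_{[t',t]}$ is a loop. Let $z$ be the spliced orbit of (H3), in which this loop is erased. By (3) and (b),
$$D(v_{[0,L]})\le D\big(z_{[0,L-(t-t')]}\big)-\eta_0m+C\log R.$$
Moreover $\Phi(z)\le\Phi(v)+C\log R$ by (H7b). Since $\log R=o(m)$, the induction hypothesis for $z$ gives the result. ∎

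By (2) and (12), $\ell^\infty(\omega_r)\ge xr$ on $\Omega_r$. As $\eta$ is arbitrary, this completes the proof of (ii) and of Theorem 1.2.

**Remark 5.5.** Let $M$ be any Anosov manifold, and put $h'=h+2h/(ac)$. If $H>h'$, then (a) implies (d) with $\Phi=0$, and the proof of Proposition 5.4 applies unchanged. So the second half of (ii) always holds when $I(x)>h'$. For large $\kappa$, this covers $x=(1-\alpha)\bar x$ for any given $\alpha\in(0,1)$.

## 6. The observation time on hyperbolic manifolds

We prove the last assertion of Theorem 1.1. Here $a=\Lambda=1$ and $\kappa>h=d-1$.

**Upper bound.** The function $\Phi$ is constant. On $\Omega_r$, consider a segment of length $L\le AR$ on which $F$ vanishes. It is simple, since its first return would contradict (b) or (d). Then (a) gives $(H-h)L\le2hR+Cm$. Hence
$$T^*(\omega_r)\le\Big(\frac{2h}{H-h}+o(1)\Big)R\quad\text{on }\Omega_r.$$
We may take $H$ arbitrarily close to $\kappa$. Taking $x$ and $\eta$ small then makes $\limsup\mathbb P(\{T^*(\omega_r)<\infty\}\setminus\Omega_r)$ arbitrarily small.

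**Lower bound.** Let $L=\alpha R$ with $0<\alpha<2h/(\kappa-h)$. By (H6), there is a set $\mathcal S$ that is $\epsilon_0$-separated on $[-R,L+R]$, with $\#\mathcal S\ge e^{h(L+2R)}/C$. Let $N_v$ be the tube of $v_{[0,L]}$, and set
$$X=\sum_{v\in\mathcal S}e^{\nu_r|N_v|}\,\mathbf 1_{\{\Xi_r\cap N_v=\emptyset\}}.$$
Then
$$\mathbb EX=\#\mathcal S,\qquad\mathbb EX^2=\sum_{v,w\in\mathcal S}e^{\nu_r|N_v\cap N_w|}.$$

Fix $v$, and cut $[0,L]$ into equal intervals of length between $\sigma/2$ and $\sigma$. Call a block of $w$ *shared* if it contains a time $t_i$ with $\rho(w_{t_i},\pm v_{s_i})\le\delta$ for some $s_i\in[0,L]$. Let $l(w)$ be the total length of the shared blocks. There are $O(R^2)$ pairs of blocks, so Lemma 4.1 gives
$$\nu_r|N_v\cap N_w|\le\kappa\,l(w)+o(1).$$

We count the $w$ with $l(w)=l>0$. By (H1), $w$ is $o(1)$-close to the orbit of $\pm v_{s_i}$ on $[t_i-R+m,\ t_i+R-m]$. The union of these intervals lies in $[-R,L+R]$ and has length at least $l+2R-O(m)$. A minimal subcover of this union covers each point at most twice, so it has a bounded number of intervals.

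For the intervals of the subcover, record the signs and the rounded values of $s_i$ and $t_i$. On each complementary interval of $[-R,L+R]$, record the cell of $w$. Two vectors with the same record stay less than $\epsilon_0$ apart on $[-R,L+R]$, so they are equal. Thus there are at most $e^{h(L-l)+O(m)}$ such $w$.

Summing over the $O(R)$ values of $l$, and using $\kappa>h$, we find
$$\sum_{w\in\mathcal S}e^{\nu_r|N_v\cap N_w|}\le(1+o(1))\,\#\mathcal S+e^{\kappa L+O(m)}.$$
The last term is $o(\#\mathcal S)$, because $\kappa\alpha<h(\alpha+2)$. By Chebyshev's inequality, $X>0$ with probability tending to one. In that case a geodesic segment of length $L$ misses $\overline{\omega_r}$, so $T^*(\omega_r)\ge\alpha R$. Theorem 1.1 is proved.

## 7. Proof of Theorem 1.3

Let $0<x'<x<x_*$, with the notation of Section 5. We show that
$$g_1(\omega_r)\ge x'r\quad\text{on }\Omega_r,\text{ outside an event of probability }o(1).\tag{13}$$
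By Theorem A and Proposition 5.4, this gives $\liminf\mathbb P(2C_\infty(\omega_r)\ge x'r)\ge\mathbb P(\mathcal L>x)$. Since $2C_\infty\le\ell^\infty$, the theorem then follows from (i) and Lemma 2.1.

Let $\phi$ be a normalized eigenfunction with eigenvalue $\lambda^2>0$. We treat two ranges of frequencies.

### 7.1. Frequencies $\lambda\le r^{-2}R^6$

In negative curvature, Huang and Sogge [12, Theorem 1.1] proved that for $2<q\le\frac{2(d+1)}{d-1}$,
$$\|\phi\|_{L^q}\le C_q\,\lambda^{\frac{d-1}2(\frac12-\frac1q)}\log^{-1/2}(2+\lambda).$$

Let $(Q_j)$ be the Voronoi partition of a maximal $r$-separated subset of $M$, and put $\mu_j=\int_{Q_j}|\phi|^2$. Call $j$ *heavy* if $\mu_j>\mu_*:=rR^{-K-3}$, and *light* otherwise. Take $q=2+2s$ with $0<s<1/(K+3d)$. Hölder's inequality gives $\mu_j^{1+s}\le Cr^{ds}\int_{Q_j}|\phi|^q$. Therefore
$$\sum_{j\text{ heavy}}\mu_j\le C\mu_*^{-s}r^{ds}\|\phi\|_{L^q}^q\le C\,\frac{\big(R^{K+3}(\lambda r^2)^{(d-1)/2}\big)^s}{\log(2+\lambda)}.$$
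For $\lambda\le1/r$ the numerator tends to zero. For $1/r\le\lambda\le r^{-2}R^6$ the right side is $O(R^{s(K+3d)-1})$. So the heavy cells carry mass $o(1)$, uniformly in $\phi$.

Put $Y_j=\int_{Q_j\cap\omega_r}|\phi|^2$ and $Y=\sum_{j\text{ light}}Y_j$. Then $\mathbb EY=(\bar x+o(1))r$. The cells split into a bounded number $n_0$ of families, within which they are more than $2r$ apart. The $Y_j$ in one family are independent, and $0\le Y_j\le\mu_*$ for light $j$. By Hölder's inequality and the bound $e^{-y}\le1-y+y^2$,
$$\mathbb Ee^{-tY}\le\prod_{j\text{ light}}\big(\mathbb Ee^{-n_0tY_j}\big)^{1/n_0}\le\exp\big(-t(1-n_0t\mu_*)\,\mathbb EY\big).$$
We take $t=1/(R\mu_*)$. Since $x<\bar x$, we get $\mathbb P(Y\le xr)\le\exp(-R^{K+2}/C)$.

Choose an $r^2$-net in the unit sphere of each eigenspace in this range. By Weyl's law and the multiplicity assumption, these nets have $\exp(O(R^{K+1}))$ points in total. By a union bound, with probability tending to one, every $\phi$ in this range satisfies
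$$\int_{\omega_r}|\phi|^2\ge xr-2r^2\ge x'r.$$

### 7.2. Frequencies $\lambda\ge r^{-2}R^6$

Put $r'=r/R^2$, and let $\mathcal X$ be the generator of the geodesic flow. For $G\in C^\infty(SM)$, set $\|G\|=\max_{|\alpha|\le N}r'^{|\alpha|}\sup|\partial^\alpha G|$ in a fixed atlas, with $N$ large. Lemma A.1 provides a linear functional $W$, depending on $\phi$, such that
$$W(f\circ\pi)=\int_Mf|\phi|^2+O\Big(\frac{\sup|f|}\lambda\Big),\qquad|W(\mathcal XG)|\le\frac{C\|G\|}{R^2},\qquad W(G)\ge-\frac{C\|G\|}{R^2}\ \text{ if }G\ge0.\tag{14}$$

**Averaging along the flow.** With probability tending to one, every geodesic segment of length $2$ has at most $R$ sensors in its tube. Indeed, it suffices to check the $2r$-neighbourhoods of $r^{-C}$ segments, and a Poisson variable of bounded mean exceeds $R$ with probability at most $(C/R)^R$. We assume that this event holds. The function
$$f=1-\prod_{y\in\Xi_r}\Big(1-\beta\big(\operatorname{dist}(\cdot,y)/r\big)\Big)$$
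then satisfies $0\le f\le\chi_{\omega_r}$ and $|\partial^\alpha f|\le C_\alpha(R/r)^{|\alpha|}\chi_{\omega_r}$.

Let $k=\mathbf 1_{[0,1]}*\epsilon^{-1}\mathbf 1_{[0,\epsilon]}$, and define
$$G_0(v)=\frac1r\int_0^2k(t)f(\pi v_t)\,dt,\qquad G_1(v)=\frac1r\int_0^2\Big(\int_t^2k\Big)f(\pi v_t)\,dt.$$
The integrands and their derivatives in $v$ vanish outside a set of times of measure $CRr$. Hence $\|G_0\|+\|G_1\|\le CR$. An integration by parts and the definition of $F$ give
$$\frac{f\circ\pi}r=G_0-\mathcal XG_1,\qquad G_0\ge\bar F:=\int_0^1F\circ\varphi_t\,dt.\tag{15}$$

**A smooth sub-action.** Define
$$V(v)=\sup\sum_{i=0}^{n-1}\big(x'-\bar F(w^i)\big),$$
where the supremum is over $n\ge0$ and chains with $w^0=v$ and $\rho(\varphi_1w^i,w^{i+1})<r'$. This function is lower semicontinuous. By (H4), (2) and (12), every such chain satisfies
$$\sum_{i<n}\bar F(w^i)\ge xn-CR-CnR^{-2}\ge x'n-CR.$$
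So $0\le V\le CR$. By definition,
$$V(v)\ge x'-\bar F(v)+V(w)\qquad\text{whenever }\rho(\varphi_1v,w)<r'.$$

Let $\tilde V$ be the average of $V$ against a smooth probability kernel of radius $r'/C_1$, with $C_1$ large. We average the last inequality around $v$ and around $\varphi_1v$. Using (H1) and (2), we obtain
$$\tilde V\ge x'-\bar F-CR^{-2}+\tilde V\circ\varphi_1.$$
The function $G_2=\int_0^1\tilde V\circ\varphi_t\,dt$ satisfies $\mathcal XG_2=\tilde V\circ\varphi_1-\tilde V$. Therefore
$$\|G_2\|+\|\mathcal XG_2\|\le CR,\qquad G_0-\mathcal XG_2\ge x'-CR^{-2}.\tag{16}$$

**Conclusion.** By (14), (15) and (16), uniformly in $\phi$,
$$\frac1r\int_{\omega_r}|\phi|^2\ \ge\ W(G_0-\mathcal XG_2)+W\big(\mathcal X(G_2-G_1)\big)-o(1)\ \ge\ x'-o(1).$$
Since $x'<x$ is arbitrary, (13) follows. This proves Theorem 1.3.

## Appendix A. A semiclassical lemma

**Lemma A.1.** *Let $\lambda^{-1/2}\le r'\le1$, and let $\phi$ be a normalized eigenfunction with eigenvalue $\lambda^2$. There is a linear functional $W$ on the real functions of $C^\infty(SM)$ that satisfies (14), with $R^2$ replaced by $\lambda r'^2$. The integer $N$ and the constants depend only on $M$.*

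*Proof.* Put $\hbar=1/\lambda$. Let $\operatorname{Op}$ be a quantization built from the left quantization in charts and a partition of unity [16, Chapter 14]. It satisfies $\operatorname{Op}(1)=\mathrm{Id}$, and $\operatorname{Op}(fb)=f\operatorname{Op}(b)$ for functions $f$ on $M$. Let $\beta_0\in C_c^\infty(\frac12,2)$ be nonnegative and equal to $1$ near $1$. We identify $SM$ with $S^*M$, extend $G$ homogeneously of degree $0$, and set
$$W(G)=\operatorname{Re}\big\langle\operatorname{Op}\big(\beta_0(|\xi|)G\big)\phi,\phi\big\rangle.$$
By ellipticity, $\operatorname{Op}(\beta_0(|\xi|))\phi=\phi+O(\hbar)$ in $L^2$. This gives the first property.

Now let $b$ be a symbol supported in $|\xi|\le2$, with $|\partial^\alpha b|\le r'^{-|\alpha|}$ for $|\alpha|\le N$. In a chart, dilating position and momentum by $1/r'$ turns $b$ into a symbol with bounded derivatives, and replaces $\hbar$ by $\hbar/r'^2\le1$. The Calderón–Vaillancourt theorem and the sharp Gårding inequality [16, Chapter 4] then give $\|\operatorname{Op}(b)\|\le C$, and $\operatorname{Re}\operatorname{Op}(b)\ge-C\hbar/r'^2$ if $b\ge0$. This is the third property.

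For the second, we use
$$\frac i\hbar\big[-\hbar^2\Delta,\operatorname{Op}(b)\big]=\operatorname{Op}\big(\{|\xi|^2,b\}\big)+O_{L^2\to L^2}\big(\hbar/r'^2\big).$$
Indeed, the remainders from the composition formula and from changes of charts [16, Chapters 4 and 9] have the size of $\hbar$ times derivatives of $b$ of order at most two. The commutator has zero expectation in the state $\phi$. For $b=\beta_0(|\xi|)G/(2|\xi|)$, the Poisson bracket is $\beta_0(|\xi|)\mathcal XG$, and the second property follows. ∎
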